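# Exact error order of the i.i.d. model for standardized periodograms: application to exoplanet detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sulis, Mary and Bigot detect sinusoids in colored Gaussian noise by dividing the periodogram by the average of $L$ training periodograms. Their false alarm formulas treat the resulting ordinates as independent $F(2,2L)$ variables. Under their assumptions, we determine the total variation error of this model for all Fourier frequencies jointly, up to constants that do not depend on $L$. For the ordered ordinates the error always tends to zero, so every test based on order statistics is correctly calibrated. For the ordinates indexed by frequency it tends to zero if and only if an explicit quantity does, and it can tend to one. Both errors have exact order $1/N$ for colored ARMA noise. We also prove the detection formulas for arbitrary deterministic signals.

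## 1. Introduction

A low mass planet leaves weak sinusoids in the radial velocity of its star, and the stellar surface adds a noise of poorly known spectrum. Sulis, Mary and Bigot [1] proposed to divide the periodogram

$$P(\nu)=\frac1N\Big|\sum_{j=1}^N X(j)e^{-2\pi i\nu j}\Big|^2$$

by an average of $L$ periodograms of simulated noise. For the largest ratio over $M=N/2-1$ Fourier frequencies, they obtained the asymptotic false alarm rate

$$P_{\rm FA}(\gamma)=1-(1-q)^M,\qquad q=(1+\gamma/L)^{-L}.\tag{1}$$

They gave a binomial formula for the other order statistics, and corresponding detection rates. These formulas apply a limit theorem for finitely many ordinates [3] to $M\to\infty$ ordinates. The extended study [2] explicitly postulates this independence and checks the results numerically.

Limit laws for the maximum of the ordinary periodogram are known, also for non-Gaussian series [4, 5]. Concerning the joint law, Choudhuri, Ghosal and Roy [6] proved that the exact law is contiguous to Whittle's independent model. Contiguity does not preserve the level of a test. Golubev, Nussbaum and Zhou [7] proved Le Cam equivalence with an independent model for spectral smoothness above $1/2$. They also showed that the direct total variation approximation of the Fourier coefficients fails, even for moving averages.

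The present work shows that this approximation holds once phases are discarded and the ordinates are standardized and sorted, and it finds the exact order of the error. Let $s_k=\mathbb EP(k/N)$ in the absence of signal, and put

$$a_{jk}=\operatorname{Cov}\Big(\frac{P(j/N)}{s_j},\frac{P(k/N)}{s_k}\Big)-\mathbf 1_{j=k},$$

$$\varepsilon_N=\frac1M\sum_{j\ne k}a_{jk}+\frac1{\sqrt M}\sum_ka_{kk},\qquad \delta_N=\Big(\sum_{j,k}a_{jk}^2\Big)^{1/2}.\tag{2}$$

Theorem 1 says that the error has order $\varepsilon_N$ after sorting and order $\min(1,\delta_N)$ before sorting, uniformly in $L$. The assumptions of [1] force $\varepsilon_N\to0$, but they allow $\delta_N\to\infty$.

Sec. 2 gives the model, Sec. 3 the statistics of the periodograms and Sec. 4 the tests. False alarm rates are treated in Sec. 5 and detection rates in Sec. 6. Sec. 7 gives explicit rates.

## 2. Statistical model

Under $\mathcal H_0$, $X$ is a centered stationary Gaussian series with autocovariance $r$ and spectral density $S(\nu)=\sum_ur(u)e^{-2\pi i\nu u}$. As in [1], we assume only

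$$\sum_u|r(u)|<\infty,\qquad \min S>0.$$

Under $\mathcal H_1$ a deterministic signal is added. The training set consists of $L\ge1$ independent copies of the noise, independent of $X$. We take $N$ even and $\nu_k=k/N$ for $k\in\Omega=\{1,\dots,M\}$. Write $P_k=P(\nu_k)$, $\overline P_k$ for the averaged training periodogram, and $\widetilde P_k=P_k/\overline P_k$.

For white noise the model of [1] is exact, so we suppose that $r(u)\neq0$ for some $u\ge1$. Throughout, $N$ exceeds a threshold depending only on $r$. The positive constants $c,C$ depend only on $r$ and may change from line to line. Terms $o(1)$ are uniform in $L$ and in the frequencies. We often drop the index $N$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

## 3. Periodograms' statistics

This section works under $\mathcal H_0$.

### 3.1 Classical periodogram

Set

$$Z_k=\sqrt{2/(Ns_k)}\sum_jX(j)\,(\cos2\pi\nu_kj,\ \sin2\pi\nu_kj)^\top,$$

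so that $P_k/s_k=|Z_k|^2/2$. Then $Z=\Delta^{-1/2}UX$, where $\Delta=\operatorname{diag}(s_kI_2)$ and $U$ has orthonormal rows with entries $O(N^{-1/2})$. Write $I+R$ for the covariance of $Z$, with $2\times2$ blocks $R_{jk}$.

The $s_k$ and the eigenvalues of the covariance $\Gamma$ of $X$ lie in $[\min S,\max S]$. Hence, with $\kappa=\max S/\min S$,

$$\kappa^{-1}I\preceq I+R\preceq\kappa I,\qquad \operatorname{tr}R_{kk}=0,\qquad a_{jk}=\tfrac12\|R_{jk}\|_F^2 .$$

For $j,k$ modulo $N$, let $\varphi_j=\sum_{u=1}^{N-1}r(u)\sin(2\pi uj/N)$. Let $e_{kk}=0$ and, for $j\neq k$,

$$e_{jk}=\frac{|\varphi_j-\varphi_k|}{N|\sin(\pi(j-k)/N)|}.$$

Summing a geometric series along each diagonal of $\Gamma$ shows that $e_{jk}$ is the modulus of the covariance of the normalized complex Fourier coefficients at $j\ne k$. Therefore

$$a_{jk}=(e_{jk}^2+e_{j,-k}^2)/(s_js_k).$$

Put $\chi(x)=\sum_{u\ge1}|r(u)|\min(2,2\pi ux)$. Then

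$$e_{j,j+d}\le\frac{\chi(d/N)}{2d}\qquad(1\le d\le N/2),\tag{3}$$

and Parseval's identity gives, for $1\le d<N$,

$$\sum_{j\bmod N}e_{j,j+d}^2=\frac2N\sum_{u=1}^M\big(r(u)-r(N-u)\big)^2\,\frac{\sin^2(\pi ud/N)}{\sin^2(\pi d/N)}.\tag{4}$$

**Lemma 1.** *Let $\beta=\max_j\sum_ka_{jk}$. Then $\beta\to0$, $\varepsilon\to0$, $c/N\le\varepsilon\le2\delta$ and $\beta\le C\delta^{2/3}$.*

*Proof.* By (3), both $\beta$ and $\sum_ka_{kk}$ are at most $C\sum_{d\ge1}\chi(d/N)^2/d^2$. This tends to zero by dominated convergence, so $\varepsilon\to0$ too. Cauchy–Schwarz gives $\varepsilon\le2\delta$.

Fix $u\geq 1$ with $r(u)\ne0$. Summing (4) over $d$ gives $\sum e_{jk}^2\ge(r(u)-r(N-u))^2$. The pairs meeting $\{0,N/2\}$ contribute $o(1)$ by (3). Hence $\sum a_{jk}\ge c$ and $\varepsilon\ge c/N$.

Finally, (3) gives $a_{jk}\le C(1+|j-k|)^{-2}$. Thus $\beta\le\sqrt{2m+1}\,\delta+C/m$ for every integer $m\geq1$. Take $m=\lceil\delta^{-2/3}\rceil$ if $\delta\le1$. For $\delta>1$ the bound is immediate. ∎

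The next lemma adapts the "small norm plus low rank" splitting of circulant preconditioning [8].

**Lemma 2.** *We can write $R=R_0+VV^\top$, where $\|R_0\|\le\rho:=1-1/(4\kappa)$ and $V$ has at most $C$ columns, with entries $O(N^{-1/2})$.*

*Proof.* Truncate $\Gamma$ at a lag $m$. The truncation differs from a circulant matrix by two corner blocks. Let $R_1$ be the image of this difference under $A\mapsto\Delta^{-1/2}UAU^\top\Delta^{-1/2}$. It has rank at most $2m$ and entries $O(1/N)$.

The circulant is diagonalized by the Fourier basis, and $s_k-S(\nu_k)\to0$ uniformly. So, for a fixed large $m$, we have $\|R-R_1\|\le1/(4\kappa)$.

Let $VV^\top$ be the spectral part of $R_1$ with eigenvalues above $1/2$. A unit eigenvector $v=R_1v/\lambda$ in this part has entries $O(N^{-1/2})$. The spectrum of $R_1-VV^\top$ lies in $[-1+3/(4\kappa),1/2]$, which gives the bound on $R_0$. ∎

### 3.2 Averaged periodogram

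Consider a group of $n$ independent noise series: $n=1$ for the data and $n=L$ for the training set. Their vectors can be written $Z^{(l)}=Z_0^{(l)}+V\xi_l$. Here $Z_0^{(l)}\sim\mathcal N(0,I+R_0)$, the $\xi_l$ are standard Gaussian, and all are independent. Put

$$G_k=\tfrac12\sum_l|Z_k^{(l)}|^2,\qquad W=\tfrac1n\sum_l\xi_l\xi_l^\top,\qquad \Xi=VWV^\top.$$

Let $Y$ be $1$ plus the sum of $\sqrt n\|W-I\|$ over the two groups. Every moment of $Y$ is bounded uniformly in $L$, and the entries of $\Xi$ are $O(Y/N)$.

We compare $G$ with $M$ independent Gamma$(n)$ variables through the classical Laguerre expansion [9]. Let $\mu_n$ be the law of one coordinate of a uniform point on the unit sphere of $\mathbb C^n$. Under $\mu_n$ the monomials $t^m$ are orthogonal, with squared norms $m!/(n)_m$, where $(n)_m=n(n+1)\cdots(n+m-1)$. Thus

$$\prod_k\mathcal L^{(n-1)}_{m_k}(G_k)\longmapsto\prod_k\frac{(n)_{m_k}}{m_k!}t_k^{m_k}$$

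defines an isometry from $L^2$ of the product Gamma law into $L^2(\mu_n^{\otimes M})$. It commutes with permutations of $\Omega$.

Given the $\xi_l$, the likelihood ratio of $G$ is square integrable, because $0\prec I+R_0\prec2I$. By the Laguerre generating function, its image is

$$\mathbb E\Big[\prod_k(1-t_k)^{-n}e^{-G_kt_k/(1-t_k)}\,\Big|\,\xi\Big]=e^{\Phi(t)}.$$

With $T=\operatorname{diag}(t_kI_2)$, Gaussian integration gives

$$\Phi=-\frac n2\Big[\log\det(I+R_0T)+\operatorname{tr}\,\Xi T(I+R_0T)^{-1}\Big].$$

This is holomorphic for $\max|t_k|<1/\rho$. Write $\Phi=\Lambda+H$, with $\Lambda$ its linear part. Since $\operatorname{tr}R_{kk}=0$,

$$\Lambda=-\frac n2\sum_kt_k\operatorname{tr}(\Xi-VV^\top)_{kk}=\sqrt n\sum_kb_kt_k,\qquad |b_k|\le CY/N,\quad \mathbb Eb_k=0.\tag{5}$$

Moreover,

$$H=H_{R_0}+\partial_zH_{R_0+z\Xi}\big|_{z=0},\qquad H_Q:=\frac n2\sum_{m\ge2}\frac{(-1)^m}m\operatorname{tr}(QT)^m.\tag{6}$$

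### 3.3 Standardized periodogram

For the two groups together, each frequency carries a variable $t_k=(t_k',t_k'')$ with law $\mu_1\otimes\mu_L$. We keep the letters $\Phi,\Lambda,H$ for the sums over both groups. The conditional joint likelihood ratio then has image $1+\Lambda+h$, where $h=e^\Phi-1-\Lambda$. Under the product Gamma law, the $\widetilde P_k$ are i.i.d. $F(2,2L)$. We write $\mathbb E_0$ for expectation in this i.i.d. model.

Fix $\theta\in(1,2]$ with $\theta\rho<1$, and put $\omega_k=|t_k'|+\sqrt L|t_k''|$.

**Lemma 3.** *On the closed polydisc of radius $\theta$, we have $|h|\le e^{\omega^\top B\omega}-1$, where $B_{jk}=C(a_{jk}+Y^2N^{-2})$.*

*Proof.* For one group, write $A_T=T^{1/2}AT^{1/2}$. For $m\ge2$, both $|\operatorname{tr}(R_0T)^m|$ and $|\operatorname{tr}\Xi T(R_0T)^{m-1}|$ are at most

$$(\theta\rho)^{m-2}\big(\|(R_0)_T\|_F^2+\|\Xi_T\|_F^2\big).$$

Let $y=\sum_{j,k}(a_{jk}+Y^2N^{-2})\omega_j\omega_k$. Since $R_0-R$ has entries $O(1/N)$, (5) and (6) give $|H|+|\Lambda|^2\le Cy$. Hence

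$$|h|\le(|H|+|\Lambda|^2)e^{|H|+|\Lambda|}\le Cye^{Cy}\le e^{2Cy}-1.\qquad∎$$

The lower bounds will use two functions of each ordinate, both centered under $\mathbb E_0$:

$$f_k=\frac{\widetilde P_k}{1+\widetilde P_k}-\mathbb E_0\frac{\widetilde P_k}{1+\widetilde P_k},\qquad g_k=1-\operatorname{Re}\frac{\widetilde P_k^{\,i}}{\mathbb E_0\widetilde P_k^{\,i}},\qquad i^2=-1.$$

They are bounded uniformly in $L$, since $|\mathbb E_0\widetilde P_k^{\,i}|=|\Gamma(1+i)\Gamma(L-i)|/\Gamma(L)\ge|\Gamma(1+i)|^2$.

**Lemma 4.** *We have $|\mathbb Ef_k|\le Ca_{kk}$ and $ca_{kk}\le\mathbb Eg_k\le Ca_{kk}$. For $j\ne k$,*

$$ca_{jk}\le\operatorname{Cov}(f_j,f_k)\le Ca_{jk},\qquad|\operatorname{Cov}(g_j,g_k)|\le Ca_{jk}.$$

*Proof.* Index the data by $l=0$ and the training series by $l=1,\dots,L$. The vectors $\zeta_l=(I+R_{kk})^{-1/2}Z_k^{(l)}$ are standard Gaussian, and $R_{kk}$ has eigenvalues $\pm\sqrt{a_{kk}}$. Therefore

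$$\widetilde P_k=\frac{L|\zeta_0|^2}{\sum_{l\ge1}|\zeta_l|^2}\cdot\frac{1+\sqrt{a_{kk}}\,y_1}{1+\sqrt{a_{kk}}\,y'_L}.\tag{7}$$

The first factor is $F(2,2L)$. This factor, $y_1$ and $y'_L$ are independent. The last two have the laws of $2\,\mathrm{Beta}(n/2,n/2)-1$ for $n=1,L$, which are symmetric with variance $1/(n+1)$. Taylor expansion gives $\mathbb Ef_k=O(a_{kk})$ and

$$\mathbb Eg_k=\Big(\frac14+\frac1{2(L+1)}\Big)a_{kk}+O(a_{kk}^2).$$

Both $f_k$ and $g_k$ are even in $\zeta$. The cross-covariance of the vectors $\zeta$ at $j$ and $k$ is $I_{L+1}\otimes J$, with $\|J\|_F^2=(2+o(1))a_{jk}$. Hermite components of degree $m$ have correlation at most $\|J\|^m$. This gives the upper bounds, and shows that degrees $m\ge4$ contribute $O(a_{jk}^2)$.

By symmetry, the degree two component of $f_k$ is, up to an additive constant,

$$\zeta_0^\top K_k\zeta_0+L^{-1/2}\sum_{l\ge1}\zeta_l^\top K_k'\zeta_l .$$

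By (7), $f_k$ is uniformly within $o(1)$ of its version with $a_{kk}=0$. Hence $K_k=KI_2+o(1)$ and $K_k'=K'I_2+o(1)$, for bounded scalars $K,K'$ depending only on $L$. Integration by parts gives $2K=\mathbb E_0[\widetilde P_k/(1+\widetilde P_k)^2]\ge c$. Degree two thus contributes $(2K^2+2K'^2+o(1))\|J\|_F^2\ge ca_{jk}$. ∎

## 4. Statistical tests

The tests of [1] use the maximum of the $\widetilde P_k$, their $N_c$-th largest value $\widetilde T_{N_c}$, or Fisher's ratio $\max_k\widetilde P_k/\sum_k\widetilde P_k$. Higher Criticism and the Berk–Jones test are added in [2]. All these statistics are symmetric functions of the ordinates. A test that pools neighboring frequencies or harmonics is not.

Let $D_{N,L}$ be the total variation distance between the null law of $(\widetilde P_k)_{k\in\Omega}$ and $F(2,2L)^{\otimes M}$. Let $D^{\rm ord}_{N,L}$ be the distance between the corresponding laws of the order statistics.

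Thus $D_{N,L}$ is the largest error that the i.i.d. model makes on the false alarm rate of any test based on $\widetilde P$. Likewise, $D^{\rm ord}_{N,L}$ is the largest error over symmetric tests.

## 5. Statistics under $\mathcal H_0$ and false alarm rate

**Theorem 1.** *Under the assumptions of Sec. 2, there are $c,C,N_0$, depending only on $r$, such that for every even $N\ge N_0$ and every $L\ge1$,*

$$c\,\varepsilon_N\le D^{\rm ord}_{N,L}\le C\varepsilon_N,\qquad c\min(1,\delta_N)\le D_{N,L}\le C\delta_N,\qquad D_{N,L}\ge1-C\delta_N^{-2}.$$

*Moreover, $\varepsilon_N\to0$.*

In particular, uniformly in $L$, $\gamma$ and $1\le N_c\le M$,

$$\Big|P_{\rm FA}(\widetilde T_{N_c},\gamma)-\sum_{m=N_c}^M\binom Mmq^m(1-q)^{M-m}\Big|\le C\varepsilon_N.$$

The case $N_c=1$ is (1). Fisher's ratio, for which [1] gives no formula, can be calibrated with the same accuracy from i.i.d. $F(2,2L)$ variables.

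In Secs. 5.1 and 5.2 the $\xi_l$ are fixed and expectations are over $t$. We write $c_1>0$ for a sufficiently small constant depending only on $r$.

### 5.1 Symmetric tests

Let $\Pi$ be the average over permutations of $\Omega$. We prove that

$$\|\Pi h\|_2\le CY^2\varepsilon\qquad\text{if }Y^2\varepsilon\le c_1.\tag{8}$$

Orthogonal expansions of permutation averages are also used by Han and Niles-Weed [10], for mixtures of product laws. Here the law is not a product, and we bound the coefficients by evaluating $h$ at sparse random points.

*An exponential moment.* Finner's inequality [11] concerns nonnegative functions $u_e$ of subsets $e$ of independent variables. It states that $\mathbb E\prod u_e^{w_e}\le\prod(\mathbb Eu_e)^{w_e}$ if $w_e\ge0$ and $\sum_{e\ni j}w_e\le1$ for each $j$.

Put $\alpha=\log\theta/(4\theta^2)$. The row sums of $B$ are at most $C(\beta+Y^2/N)\le\alpha/4$, by Lemma 1. Suppose that the $\omega_k\ge0$ are i.i.d. with $\mathbb E[e^{\alpha\omega_k^2};\omega_k>0]\le v$. Then $\mathbb Ee^{\alpha\omega_j\omega_k}$ is at most $1+v^2$ for $j\ne k$, and at most $1+v$ for $j=k$. Finner's inequality with weights $2B_{jk}/\alpha$, together with $\varepsilon\ge c/N$, yields

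$$\mathbb Ee^{2\omega^\top B\omega}\le\exp\big(CY^2\varepsilon\,(v^2M+v\sqrt M)\big).\tag{9}$$

*Types.* For $m=(m',m'')\in\mathbb N^2$, let $\psi_m$ be the normalized monomial of bidegree $m$, and let $|m|=m'+m''$. Expand $h=\sum_{\mathbf m}h_{\mathbf m}\prod_k\psi_{m_k}(t_k)$.

The type $\tau$ of $\mathbf m$ records, for each $m\ne0$, the number $\tau_m$ of indices $k$ with $m_k=m$. Put $p(\tau)=\sum\tau_m$, and let $A_\tau$ be the sum of the $h_{\mathbf m}$ of type $\tau$. A type with $p(\tau)=p$ contains $n_\tau\ge\binom Mp\geq(M/p)^p$ multi-indices, and

$$\|\Pi h\|_2^2=\sum_\tau|A_\tau|^2/n_\tau.\tag{10}$$

Since $h(0)=0$, only $p\ge1$ occurs.

*Small $p$.* Let $\sigma_{n,0}=0$ and, for $j\ge1$, let $\sigma_{n,j}=(j!/(n)_j)^{1/(2j)}\le\min(1,\sqrt{j/n})$. Take numbers $z_m$ of modulus one, and $0<x\le x_0:=(2\sum_{m\ne0}\theta^{-|m|})^{-1}$.

Draw the $t_k$ independently as follows. For each $m\ne0$, with probability $2x\theta^{-|m|}$, set

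$$t_k=\big(\theta\sigma_{1,m'}e^{i\vartheta'},\ \theta\sigma_{L,m''}e^{i\vartheta''}\big),$$

where the angles have density $1+\operatorname{Re}(\bar z_me^{i(m'\vartheta'+m''\vartheta'')})$ relative to the uniform law. With the remaining probability set $t_k=0$.

Then $\mathbb E\psi_m(t_k)=xz_m$ for every $m\ne0$, so

$$\mathbb Eh=\sum_\tau A_\tau x^{p(\tau)}\prod_mz_m^{\tau_m}.$$

In branch $m$ we have $\omega_k^2\le2\theta^2|m|$, hence $e^{\alpha\omega_k^2}\le\theta^{|m|/2}$. So (9) holds with $v=Cx$, and Lemma 3 bounds $|\mathbb Eh|$ uniformly in the $z_m$.

For $p\le c_0M$, where $c_0=x_0^2/4$, choose $x^2=4p/M$. Parseval's identity in the $z_m$ gives

$$(4p/M)^p\sum_{p(\tau)=p}|A_\tau|^2\le\big(e^{CY^2\varepsilon p}-1\big)^2.$$

These types therefore contribute to (10) at most

$$\sum_{p\ge1}4^{-p}\big(e^{CY^2\varepsilon p}-1\big)^2\le C(Y^2\varepsilon)^2.$$

*Large $p$.* The remaining monomials have degree above $c_0M$. They contribute at most $\theta^{-2c_0M}\|h(\theta\,\cdot)\|_2^2$. Under $\mu_n$ we have $\mathbb E(n|t|^2)^j\le j!$, so $\mathbb Ee^{n|t|^2/2}\le2$. Thus (9) applies to the dilated variables with $v=4$. By Lemma 3, the contribution is at most

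$$\theta^{-2c_0M}e^{CY^2\varepsilon M}\le\theta^{-c_0M}\le C\varepsilon^2.$$

This proves (8).

### 5.2 Arbitrary tests

We now prove that

$$\|h\|_2\le CY^2\delta\qquad\text{if }Y^2\delta\le c_1.\tag{11}$$

Work with one group, under $\mu_n^{\otimes M}$. Comparing norms of monomials shows that every function $u$ holomorphic near the closed unit polydisc satisfies

$$\mathbb E|u|^2\le|u(0)|^2+n^{-1}\sum_k\mathbb E|\partial_ku|^2.\tag{12}$$

The measure also satisfies $\operatorname{Ent}(u^2)\le\frac2n\mathbb E|\nabla u|^2$ for real $u$. This follows from the Mueller–Weissler inequality on the sphere, by projection and tensorization. We use two consequences, following the second order concentration method of [12, (2.5), (2.6), (3.1)]:

$$\mathbb Ee^{u-\mathbb Eu}\le\mathbb Ee^{|\nabla u|^2/n},\qquad \mathbb Ee^{su^2}\le e^{2s\mathbb Eu^2}\quad(u\text{ 1-Lipschitz},\ 0\le s\le n/4).\tag{13}$$

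Let $Q=R_0+z\Xi$ with $|z|=c/Y$. For small $c$, we have $\|Q\|\le(1+\rho)/2$, and $Q-R$ has entries $O(1/N)$. On the unit polydisc, define the symmetric matrices

$$\widehat Q=Q(I+TQ)^{-1},\qquad \widehat A_{jk}=\|\widehat Q_{jk}\|_F^2.$$

The inverse has bounded norm. By Lemma 1, the row sums of $\widehat A$, and hence $\|\widehat A\|$, are at most $C(\beta+1/N)\le C\sqrt\delta$. Also $\|\widehat A(0)\|_F\le C\delta$. Differentiation gives

$$\partial_l\widehat Q_{jk}=-\widehat Q_{jl}\widehat Q_{lk},\qquad\partial_j\partial_kH_Q=\frac n2\operatorname{tr}(\widehat Q_{jk}\widehat Q_{kj}).$$

Apply (12) to the entries of $\widehat Q_{jk}\otimes\widehat Q_{jk}$ and sum over $j,k$:

$$\mathbb E\|\widehat A\|_F^2\le C\delta^2+4\,\mathbb E\operatorname{tr}\widehat A^3\le C\delta^2+C\sqrt\delta\,\mathbb E\|\widehat A\|_F^2.$$

Since $\delta\le c_1$, this gives $\mathbb E\|\widehat A\|_F^2\le C\delta^2$.

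The function $H_Q$ and its gradient vanish at $0$. Two more applications of (12) give

$$\mathbb E|\nabla H_Q|^2\le Cn\delta^2,\qquad\|H_Q\|_2\le C\delta.$$

The Hessian is dominated entrywise by $n\widehat A/2$, so $|\nabla H_Q|$ is $Cn\sqrt\delta$-Lipschitz. Since $\mathbb EH_Q=0$, (13) shows that, for complex $|\lambda|\le c/\sqrt\delta$,

$$\mathbb Ee^{\operatorname{Re}(\lambda H_Q)}\le\mathbb Ee^{|\lambda|^2|\nabla H_Q|^2/n}\le e^{C|\lambda|^2\delta^2}\le C.$$

By (6) and Cauchy's formula, $H$ is the average of $(1+1/z)H_{R_0+z\Xi}$ over the circle $|z|=c/Y$. Convexity gives $\|H\|_2\le CY\delta$, and $\mathbb Ee^{\operatorname{Re}(\lambda H)}\le C$ for $|\lambda|\le c/(Y\sqrt\delta)$. The latter bound also holds for $\Lambda$, by (5), (13) and $1/N\le C\delta$.

Adding the two groups and using Hölder's inequality, we obtain

$$\mathbb E\exp\big(c|\Phi|/(Y\sqrt\delta)\big)\le C.$$

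For small $c_1$ this implies $\big\||\Phi|^2e^{|\Phi|}\big\|_2\le CY^2\delta$. Since $|h|\le|H|+|\Phi|^2e^{|\Phi|}$, (11) follows.

### 5.3 Upper bounds

Let $\eta=\delta$, or let $\eta=\varepsilon$ and apply $\Pi$ throughout. Return to functions of the Gamma variables through the isometry. Since $\Lambda$ has mean zero over $\xi$, the unconditional likelihood ratio is $1+\mathbb E_\xi h$.

Split this expectation according to whether $Y^2\eta\le c_1$. On that event use (8) or (11). On its complement use $\|h\|_1\le2+\|\Lambda\|_2\le CY$ and the moments of $Y$.

Passing from the Gamma variables to $\widetilde P$ is a conditional expectation, which contracts both norms. The likelihood ratio of $\widetilde P$, symmetrized when $\eta=\varepsilon$, is therefore

$$1+\ell_1+\ell_2,\qquad\|\ell_1\|_2\le C\eta,\qquad\|\ell_2\|_1\le C\eta^4.\tag{14}$$

The distance in question equals $\frac12\|\ell_1+\ell_2\|_1$ and is at most $1$. Both upper bounds follow.

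### 5.4 Lower bounds

Consider

$$\Theta=\sum_kw_kg_k+\sum_{j\ne k}w_{jk}f_jf_k.$$

For $\eta=\varepsilon$, take $w_k=M^{-1/2}$ and $w_{jk}=1/M$, so that $\Theta$ is symmetric. For $\eta=\delta$, take $w_k=a_{kk}/\delta$ and $w_{jk}=a_{jk}/\delta$. In both cases the squared weights sum to at most $2$.

In the i.i.d. model, $\Theta$ is a multilinear form of degree two in bounded centered variables. Hence $\mathbb E_0\Theta=0$ and $\mathbb E_0\Theta^4\le C$.

The sum $\sum w_{jk}a_{jj}a_{kk}$ is at most $\varepsilon^2$ in the first case and $\beta\delta$ in the second. It is thus $o(\eta)$, and Lemma 4 gives

$$c\eta\le\mathbb E\Theta\le C\eta.\tag{15}$$

Next we show that $\operatorname{Var}\Theta\le C$. The linear sum has variance at most $C(1+\beta)$ by Lemma 4. For the quadratic sum, let $x=P_j/s_j$ and $y=\overline P_j/s_j$. The gradient with respect to the vectors $Z^{(l)}$ satisfies $|\nabla f_j|^2\le2/(x+y)\le(xy)^{-1/2}$. Hence $\|\nabla f_j\|_3\le C$, by independence and Jensen's inequality for $y$. The Gaussian Poincaré inequality and Hölder's inequality now bound the variance by

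$$C\sum_j\Big\|\sum_{k\ne j}w_{jk}f_k\Big\|_6^2.$$

We use [13, Theorem 1(i)]: if the covariance of jointly Gaussian centered blocks is at most $p$ times its block diagonal part, then $\mathbb E\prod u_k\le\prod\|u_k\|_p$ for nonnegative functions $u_k$ of the blocks. Here $p=\kappa^2$ works. With Hoeffding's lemma, this makes $\sum_kw_{jk}(f_k-\mathbb Ef_k)$ sub-Gaussian, with variance proxy $C\sum_kw_{jk}^2$. Since $\sum_k(\mathbb Ef_k)^2\le C$, the variance bound follows.

Suppose first that $\eta$ is small. Put $\Theta'=\Theta\mathbf 1_{|\Theta|\le\eta^{-2}}$. Truncation changes both expectations by $O(\eta^2)$. By (14), (15) and Hölder's inequality,

$$c\eta\le\mathbb E_0[(\ell_1+\ell_2)\Theta']\le C\|\ell_1\|_1^{1/2}\|\ell_1\|_2^{1/2}+C\eta^2.$$

Hence $\|\ell_1\|_1\ge c\eta$, and the distance is at least $c\eta$. This settles $D^{\rm ord}_{N,L}$, because $\varepsilon\to0$, and it settles $D_{N,L}$ for small $\delta$.

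For arbitrary $\delta$, couple the two laws so that they differ with probability $D_{N,L}$. Cauchy–Schwarz, applied to the difference of the two values of $\Theta$, gives

$$(\mathbb E\Theta)^2\le D_{N,L}\big((\mathbb E\Theta)^2+C\big).$$

So $D_{N,L}\ge\delta^2/(\delta^2+C)$ by (15). This completes the proof of Theorem 1. ∎

## 6. Statistics under $\mathcal H_1$ and detection rate

Let $P^{\rm sig}$ be the periodogram of the signal, and let $\lambda_k=2P^{\rm sig}(\nu_k)/s_k$. Let $q_k$ be the probability that a non-central $F_{\lambda_k}(2,2L)$ variable exceeds $\gamma$. The detection formulas of [1, 2] have the form $\Pr(\sum_kI_k^0\ge N_c)$, with independent Bernoulli variables $I_k^0$ of means $q_k$.

**Theorem 2.** *Fix $L$. There is a constant $C_L$, depending only on $r$ and $L$, such that for all large $N$, every deterministic signal, every $\gamma>0$ and every $N_c$,*

$$\Big|P_{\rm DET}(\widetilde T_{N_c},\gamma)-\Pr\Big(\sum_kI_k^0\ge N_c\Big)\Big|\le C_L\sqrt{\beta_N}\,\big(N_c+\log(1/\beta_N)\big).$$

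*Proof.* Let $I_k=\mathbf 1\{\widetilde P_k>\gamma\}$. Let $\pi_k$ be its conditional mean given the Fourier coefficients of all $L+1$ series at indices below $k$.

Given these coefficients, the noise block $\zeta\in\mathbb R^{2L+2}$ at index $k$ is Gaussian. Its covariance is $I+O(\sqrt\beta)$. Its mean is $\sqrt\beta\,\xi$, where $\xi$ is centered Gaussian with bounded covariance. Its density $\ell$ relative to $\mathcal N(0,I)$ thus satisfies

$$|\log\ell(\zeta)|\le C_L\sqrt\beta\,(1+|\zeta|^2+|\xi|^2).$$

For large $N$, it follows that $\mathbb E_\xi|\ell(\zeta)-1|\le C_L\sqrt\beta\,e^{|\zeta|^2/8}$.

The weight $e^{|\zeta|^2/8}$ turns $\mathcal N(0,I)$ into $(4/3)^{L+1}\mathcal N(0,\frac43I)$. Under the latter Gaussian law, $\widetilde P_k$ is $F_{3\lambda_k/4}(2,2L)$, which is stochastically smaller than $F_{\lambda_k}(2,2L)$. Therefore

$$\mathbb E|\pi_k-q_k|\le C_L\sqrt\beta\,q_k.$$

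Replacing the indicators one at a time, as in [14], shows that $(I_k)_{k\le m}$ and $(I_k^0)_{k\le m}$ are within $C_L\sqrt\beta\sum_{k\le m}q_k$ in total variation.

Put $A=2N_c+8\log(1/\beta)$. If $\sum_kq_k\le A$, take $m=M$. Otherwise take the first $m$ with $\sum_{k\le m}q_k\ge A$. Chernoff's bound gives $\Pr(\sum_{k\le m}I_k^0<N_c)\le e^{-A/8}\le\beta$. Both probabilities in the theorem are then within $\beta+C_L\sqrt\beta(A+1)$ of $1$. ∎

For fixed $L$ and $N_c$, the error tends to zero by Lemma 1. This remains true if $S(\nu_k)$ replaces $s_k$ in $\lambda_k$, as in [1, 2]. Indeed, by the same rescaling, multiplying $\lambda_k$ by $a\ge1$ multiplies $q_k$ by a factor in $[1,a^{L+1}]$.

## 7. Examples

Suppose that $\sum_{u\ge m}|r(u)|=O(m^{-s})$ for some $0<s<1$. Then $\chi(x)\le Cx^s$, and (3) gives

$$\varepsilon_N\le CN^{-2s}\sum_{d\le N}d^{2s-2},\qquad\delta_N^2\le CN^{1-4s}\sum_{d\le N}d^{4s-4}.\tag{16}$$

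The resulting orders are as follows.

| Range | $\varepsilon_N$ | $\delta_N$ |
|---|---|---|
| $0<s<1/2$ | $N^{-2s}$ | $N^{1/2-2s}$ |
| $s=1/2$ | $N^{-1}\log N$ | $N^{-1/2}$ |
| $1/2<s<3/4$ | $N^{-1}$ | $N^{1/2-2s}$ |
| $s=3/4$ | $N^{-1}$ | $N^{-1}\sqrt{\log N}$ |
| $3/4<s<1$ | $N^{-1}$ | $N^{-1}$ |

By Lemma 1, both distances have exact order $1/N$ for every non-white stationary ARMA noise with positive spectrum. This includes autoregressive noise of the kind simulated in [1].

Every entry of the table is attained. Take $r(\pm2^m)=2^{-sm}$ for $m\ge0$, with $r(0)$ large enough that $S>0$, and $r=0$ elsewhere. For $d\le N/8$, keep in (4) the power of two $u\in(N/(8d),N/(4d)]$. Since $r(N-u)\le(3u)^{-s}$,

$$\sum_je_{j,j+d}^2\ge cN^{1-2s}d^{2s-2}.$$

By (3), the four pairs meeting $\{0,N/2\}$ are negligible. Summing over $d$, directly or after Cauchy–Schwarz in $j$, reverses both inequalities in (16).

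For this noise, $D_{N,L}\to1$ when $s<1/4$, and $D_{N,L}$ stays bounded away from zero when $s=1/4$. The i.i.d. model then fails under the assumptions of [1], although it calibrates every symmetric test with error $O(N^{-2s})$.

## 8. Conclusion

The false alarm formulas of [1] hold under their original assumptions, with an error bound uniform in the threshold, the rank $N_c$ and the size of the training set. The same bound covers every symmetric test, and it is optimal over that class for each noise. All tests based on $\widetilde P$ are uniformly covered if and only if $\delta_N\to0$.

The lower bounds concern the worst test in each class, so a particular test may be calibrated more accurately. The constants have not been evaluated numerically, and the detection bound is not uniform in $L$. Irregular sampling and biased training sets are not treated.
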